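# A Near-Optimal One-Pass Algorithm for Non-Smooth and Almost Surely Constrained Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-smooth Lipschitz losses, the minimax risk of learning a convex class of linear predictors is of the order of its worst-case Rademacher complexity. Empirical risk minimization attains this rate by storing the whole sample. The guarantees of low-memory methods depend instead on Euclidean or sequential complexities, which can be polynomially larger. We introduce Mad-FW, a conditional gradient algorithm that reads each of $n$ samples once, stores $O(\log n)$ vectors, and accesses the class only through linear minimization. We prove that it attains the minimax rate up to a factor $\log^{3/2}n$ for every compact convex class. The same algorithm handles infinitely many linear constraints that must hold almost surely. It lowers the sample complexity of conditional gradient methods for this problem from $O(\epsilon^{-4})$ to $\tilde O(\epsilon^{-2})$, and for scalar constraints its infeasibility is optimal up to logarithms in every geometry. For smooth losses, it achieves in one pass the optimistic rates known for empirical risk minimization.

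## 1 Introduction

Many learning systems receive more data than they can store, and must process each observation once with memory comparable to the size of the model. Their objectives are often non-smooth. Classification uses the hinge loss, and robust regression uses the absolute or pinball loss. Safety requirements and semidefinite relaxations lead to one hard constraint per observation [5, 8, 30].

Such problems have a dual variable for each observation, which batch solvers can keep in a table. Stochastic mirror descent needs no table, but its guarantees come from regret bounds, and learning against an adversary can be much harder than learning from independent samples [20, 25]. Memory is also known to limit some convex learning and optimization tasks [16, 22]. This leaves a basic question:

> *For every convex class of linear predictors, can a single pass with nearly linear memory attain the minimax rate of learning with non-smooth losses or almost-sure constraints?*

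We answer it positively, up to logarithmic factors, with **Mad-FW**, a **M**ultilevel **a**ggregated-**d**ual **F**rank-**W**olfe algorithm. It smooths the loss and never stores the dual variable of an individual observation. For each of $O(\log n)$ time scales, it stores one vector that aggregates the change of all dual variables over that scale. The difficulty is that accurate smoothing makes the dual variables very sensitive to the iterate. We show that they nevertheless move only *diffusively*: on average, their displacement over $b$ iterations grows like $\sqrt b$. Hence $b$ samples estimate this displacement with an error that does not depend on $b$, and all time scales cost the same.

The paper makes four contributions.

- **Non-smooth losses.** Mad-FW has excess risk $O(\mathfrak R_n\log^{3/2}n)$ for Lipschitz convex losses, where $\mathfrak R_n$ is the worst-case Rademacher complexity. It needs no projection or mirror map.
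- **Almost-sure constraints.** The same rate bounds the objective error and the infeasibility, with memory independent of the number of constraints.
- **Optimistic rates.** For a $\beta$-smooth loss, $\beta$ multiplies only a term of order $\mathfrak R_n^2\log^3 n$. The other term is governed by the gradients at the optimum.
- **Optimality.** The first two rates are tight up to logarithms in every geometry, and they cannot be obtained from worst-case regret bounds, even in polynomial dimension.

Section 2 reviews the problem and earlier methods. Section 3 presents the algorithm and its analysis, and Section 4 establishes its optimality. Full proofs are in the supplementary material.

## 2 Preliminaries

This section describes the methods with which we compare Mad-FW and recalls the statistical benchmark.

### 2.1 Convex Learning from a Stream

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For a function $r$ of a random observation $\xi$, we set $\|r\|_{L^2}=(\mathbb E\|r(\xi)\|^2)^{1/2}$. The variables $\sigma_i$ are independent uniform signs, and $\lesssim$ hides absolute constants. The sample budget is $n\ge16$, and $L:=\log_2n$. Memory is counted in vectors of $\mathbb R^d$.

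**Problem Formulation.** Let $\mathcal C\subset\mathbb R^d$ be compact and convex, and let $c\in\mathbb R^d$. An observation $\xi$ specifies a matrix $A_\xi\in\mathbb R^{m\times d}$ and a closed proper convex function $h_\xi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. Both depend measurably on $\xi$, and $\mathbb E\|A_\xi\|^2<\infty$. From independent observations, we want to solve

$$F^\star=\min_{x\in\mathcal C}F(x),\qquad F(x):=\langle c,x\rangle+\mathbb E\,h_\xi(A_\xi x).\tag{1}$$

If $h_\xi$ is the indicator of a closed convex set $\mathcal K_\xi$, then (1) imposes the almost-sure constraint $A_\xi x\in\mathcal K_\xi$. We assume access to the proximal operator of $h_\xi$ and to a linear minimization oracle (LMO) for $\mathcal C$.

**Table 1.** Error after $n$ samples for Lipschitz losses (Lip.) and almost-sure constraints (a.s.). Rates marked Euclidean scale with the Euclidean sizes of $\mathcal C$ and $A_\xi$.

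| Method | Problem | Memory | Access to $\mathcal C$ | Rate |
|---|---|---|---|---|
| Empirical risk minimization [4] | Lip. | $n$ samples | batch solver | $\mathfrak R_n$ |
| Mirror descent [25] | Lip. | $O(1)$ | mirror step | sequential complexity |
| MOLES [27] | Lip. | $O(1)$ | LMO | $n^{-1/2}$, Euclidean |
| SASC [8] | a.s. | $O(1)$ | projection | $n^{-1/2}\log n$, Euclidean |
| H-SPIDER-FW [30] | a.s. | $O(1)$ | LMO | $n^{-1/4}$, Euclidean |
| **Mad-FW** | both | $O(\log n)$ | LMO | $\mathfrak R_n\log^{3/2}n$ |

**Stochastic Gradient Methods.** One-pass methods can compete with empirical risk minimization on smooth problems with sufficient curvature [6, 10]. For non-smooth losses in general geometries, a suitable mirror descent nearly attains the optimal regret [25]. That regret is governed by sequential complexity, which can remain constant while $\mathfrak R_n$ is of order $n^{-1/2}$.

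**Conditional Gradient Methods.** The Frank–Wolfe method [9, 12] needs only an LMO. With variance reduction, its stochastic versions have error of order $(1+\beta)/\sqrt n$ on $\beta$-smooth Euclidean problems [32]. Smoothing a Lipschitz loss introduces a bias of order $1/\beta$, so this approach gives $n^{-1/4}$. MOLES [27] reaches $n^{-1/2}$ through a construction tied to the Euclidean norm of the parameter.

**Almost-Sure Constraints.** Fercoq et al. [8] obtain the rate $n^{-1/2}\log n$ with Euclidean projections, assuming a square-integrable multiplier. With an LMO, Vladarean et al. [30] give methods that use $O(\epsilon^{-6})$ and $O(\epsilon^{-4})$ samples. Dresdner et al. [7] improve the dependence on $\epsilon$ for finitely many constraints, at the price of a table with one entry per constraint.

### 2.2 Linear Prediction and Rademacher Complexity

Our main example is the *scalar case*: $m=1$ and $A_\xi x=\langle a_\xi,x\rangle$, with features in a compact set $\mathcal A\subset\mathbb R^d$. The hinge loss, the pinball loss and interval constraints all have closed-form proximal operators. The benchmark is

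$$\mathfrak R_n:=\max_{a_1,\dots,a_n\in\mathcal A}\ \mathbb E\max_{x\in\mathcal C}\frac1n\sum_{i=1}^n\sigma_i\langle a_i,x\rangle .$$

Empirical risk minimization has expected excess risk $O(\mathfrak R_n)$ for $1$-Lipschitz losses [4]. For the convex hull of a binary class of VC dimension $v\geq1$, one has $\mathfrak R_n\lesssim\sqrt{v/n}$. For positive semidefinite $p\times p$ matrices of unit trace and features of operator norm at most one, $\mathfrak R_n\lesssim\sqrt{\log(2p)/n}$.

## 3 Mad-FW

We first describe and analyze the algorithm for smooth losses. The resulting bound depends on the smoothness weakly enough to cover general losses by smoothing.

### 3.1 Problem Formulation and Framework

**Assumption 1 (Smooth Losses).** Each $h_\xi$ has a $\beta$-Lipschitz gradient on $\mathbb R^m$. For some, and hence every, $x\in\mathcal C$, the variable $h_\xi(A_\xi x)$ is integrable and the *dual function* $\lambda_x(\xi):=\nabla h_\xi(A_\xi x)$ is square-integrable.

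The gradient $\nabla F(x)=c+\mathbb E[A_\xi^\top\lambda_x(\xi)]$ aggregates the dual variables of all observations. Integrating the standard inequalities for smooth convex functions [18, Theorem 2.1.5] gives

$$\frac{\|\lambda_y-\lambda_x\|_{L^2}^2}{2\beta}\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\frac\beta2\,\mathbb E\|A_\xi(y-x)\|^2.\tag{2}$$

We measure accuracy by the Frank–Wolfe gap

$$\operatorname{Gap}(x):=\max_{z\in\mathcal C}\langle\nabla F(x),x-z\rangle\ \ge\ F(x)-F^\star .$$

Gradient errors are measured in the seminorm $N(v):=\max_{x,x'\in\mathcal C}\langle v,x-x'\rangle$. The complexity of the problem enters through

$$w_n:=\max_{1\le b\le n}\ \sup_{\|r\|_{L^2}\le1}\ \frac1{\sqrt b}\,\mathbb E\,N\Big(\sum_{i=1}^b\sigma_iA_{\xi_i}^\top r(\xi_i)\Big).$$

By symmetrization, every fixed $r\in L^2$ and every $b\le n$ satisfy

$$\mathbb E\,N\Big(\frac1b\sum_{i=1}^bA_{\xi_i}^\top r(\xi_i)-\mathbb E[A_\xi^\top r(\xi)]\Big)\le\frac{2w_n\|r\|_{L^2}}{\sqrt b}.\tag{3}$$

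The next lemma, proved in Appendix A, relates $w_n$ to familiar quantities.

**Lemma 1 (Complexity Bounds).** *The constant $w_n$ is finite, and:*

1. *$\mathbb E\|A_\xi(x-x')\|^2\le w_n^2$ for all $x,x'\in\mathcal C$;*
2. *$w_n\le\operatorname{diam}(\mathcal C)\,\sup_\xi\|A_\xi\|$;*
3. *in the scalar case, $w_n\le6\sqrt n\,\mathfrak R_n$.*

### 3.2 Algorithm and Convergence Analysis

Mad-FW runs in epochs of doubling length. Within an epoch, level $j$ holds an anchor $y_j$, which is a recent iterate, and an aggregated dual increment $\mu_j$. Both are refreshed every $2^j$ iterations.

> **Algorithm 1: Mad-FW**
>
> **Input:** budget $n$. Let $K$ be the largest integer with $16(K+1)2^K\le n$.
>
> **Init:** $\hat x\in\arg\min_{x\in\mathcal C}\langle c,x\rangle$.
>
> **For** $k=0,\dots,K$:
>
> 1. Set $\theta=2^{-k}$, $T=8\cdot2^k$ and $x_0=\hat x$. Use the convention $\lambda_{y_{k+1}}\equiv0$.
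> 2. **For** $t=0,\dots,T-1$:
>    - **For** each $j=k,k-1,\dots,0$ such that $2^j$ divides $t$:
>      - Set $y_j\gets x_s$, where $s=0$ if $t=0$, and otherwise $s$ is uniform in $\{t-2^j+1,\dots,t\}$.
>      - Read $2^j$ fresh samples and set $\mu_j\gets2^{-j}\sum_iA_{\xi_i}^\top\big(\lambda_{y_j}(\xi_i)-\lambda_{y_{j+1}}(\xi_i)\big)$.
>    - Compute $z_t\in\arg\min_{z\in\mathcal C}\langle c+\mu_0+\dots+\mu_k,\,z\rangle$.
>    - Set $x_{t+1}=x_t+\theta(z_t-x_t)$.
> 3. Set $\hat x\gets x_\tau$, with $\tau$ uniform in $\{0,\dots,T-1\}$.
>
> **Return** $\hat x$.

All random indices are independent of each other and of the data. Each can be drawn at the start of its window, and the chosen iterate copied when it appears. A level therefore needs three vectors: its anchor, its next anchor and $\mu_j$. The total memory is $O(\log n)$ vectors.

Epoch $k$ reads $8(k+1)2^k$ samples, so the algorithm reads at most $n$. Each sample costs two evaluations of $\nabla h_\xi$ and $O(md)$ operations. There are at most $16\cdot2^K=O(n/\log n)$ LMO calls.

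Several ingredients come from earlier work. Nested gradient estimators are due to Zhou et al. [33], and Asi et al. [2] use a binary tree of them within Frank–Wolfe. Those analyses control an increment through the distance between iterates. The left inequality in (2) is the usual way to control variance by suboptimality [11, 14], but that use does not exploit closeness in time. Storing only an aggregate, while analyzing the individual multipliers, is a device also used in gossip optimization [29]. What is new here is the combination of Lemma 2 with randomly chosen anchors, which lets us bound the estimation error in terms of its own square root.

We fix an epoch and write $w=w_n$ and $\gamma_t=\operatorname{Gap}(x_t)$. With the anchors and increments in force when $z_t$ is computed, define

$$e_{j,t}:=N\big(\mu_j-\mathbb E_\xi[A_\xi^\top(\lambda_{y_j}-\lambda_{y_{j+1}})(\xi)]\big),\qquad\varepsilon_t:=\sum_{j=0}^ke_{j,t}+\frac{\beta\theta w^2}2 .$$

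We start from the descent inequality of inexact Frank–Wolfe [12].

**Proposition 1 (One-Iteration Inequality).** *Under Assumption 1, for $0\le t<T$,*

$$F(x_{t+1})\le F(x_t)-\theta\gamma_t+\theta\varepsilon_t .$$

Smoothness alone bounds the squared movement of the dual function over $b$ steps by $(\beta\theta bw)^2$. The following bound is linear in $b$.

**Lemma 2 (Diffusive Dual Motion).** *Under Assumption 1, for $0\le s\le t\le T$,*

$$\|\lambda_{x_t}-\lambda_{x_s}\|_{L^2}^2\le2\beta\theta\Big((t-s)\gamma_s+\sum_{u=s}^{t-1}\varepsilon_u\Big).$$

*Proof Sketch.* The steps from $s$ to $t$ amount to one step of size at most $\theta(t-s)$ towards a point of $\mathcal C$. The linear term in (2) is thus controlled by $\gamma_s$, and Proposition 1 controls the increase of $F$. Both results are proved in Appendix B. ∎

Through the duality between Frank–Wolfe and mirror descent [3], Lemma 2 is related to the technique of comparing a subgradient iterate with an earlier one [21]. It involves the gap at the earlier time, whereas Proposition 1 controls only the average gap. Random anchors bridge this difference.

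**Theorem 1 (Smooth Losses).** *Let Assumption 1 hold, let $x^\star$ minimize $F$ on $\mathcal C$, and let $\Lambda\ge\|\lambda_{x^\star}\|_{L^2}$. The output of Algorithm 1 satisfies*

$$\mathbb EF(\hat x)-F^\star\le\mathbb E\operatorname{Gap}(\hat x)\lesssim\frac{\beta w_n^2L^3}n+\Lambda w_n\sqrt{\frac Ln}.$$

*The algorithm uses neither $\Lambda$ nor $w_n$, and its step sizes do not depend on $\beta$.*

*Proof Sketch.* Let $S$ be the mean of $\varepsilon_t$ over an epoch, plus one eighth of the mean initial gap. Proposition 1 bounds the average gap by $S$. By Lemma 2, the dual increment at level $j<k$ has mean square $O(\beta\theta2^jS)$. By (3), its estimation error is $O(w\sqrt{\beta\theta S})$, independently of $j$. Summing over levels gives an inequality that can be solved for $S$. Appendix C gives the details. ∎

For general losses, we run Algorithm 1 on the Moreau envelopes

$$h^\delta_\xi(u):=\min_v\Big\{h_\xi(v)+\frac{\|u-v\|^2}{2\delta}\Big\},\qquad\nabla h_\xi^\delta(u)=\frac{u-\operatorname{prox}_{\delta h_\xi}(u)}\delta ,$$

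following the smoothing approach of [19, 31]. They are convex and $(1/\delta)$-smooth. For extended-valued losses, we assume a square-integrable multiplier, as in [8].

**Assumption 2 (KKT Pair).** There are $x^\star\in\mathcal C$ and $\lambda^\star\in L^2$ such that $h_\xi(A_\xi x^\star)$ is integrable, $\lambda^\star(\xi)\in\partial h_\xi(A_\xi x^\star)$ almost surely, and $x^\star$ minimizes $\langle c+\mathbb E[A_\xi^\top\lambda^\star(\xi)],\cdot\rangle$ over $\mathcal C$.

For $x\in\mathcal C$, put $v_\xi=\operatorname{prox}_{\delta h_\xi}(A_\xi x)$ and define

$$\rho(x):=\|A_\xi x-v_\xi\|_{L^2},\qquad H(x):=\langle c,x\rangle+\mathbb Eh_\xi(v_\xi).$$

For almost-sure constraints, $H(x)=\langle c,x\rangle$ is the objective and $\rho(x)^2=\mathbb E\operatorname{dist}(A_\xi x,\mathcal K_\xi)^2$ is the squared infeasibility.

**Theorem 2 (Non-Smooth Losses and Constraints).** *Let $W\ge w_n$ and $\Lambda$ be positive, and set $\eta_n:=WL^{3/2}/\sqrt n$. Run Algorithm 1 on the losses $h_\xi^\delta$ with $\delta=\eta_n/\Lambda$.*

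*(a) If $F$ is finite and each $h_\xi$ is $G_\xi$-Lipschitz with $\mathbb EG_\xi^2\le\Lambda^2$, then*

$$\mathbb EF(\hat x)-F^\star\lesssim\Lambda\eta_n .$$

*(b) If Assumption 2 holds with $\|\lambda^\star\|_{L^2}\le\Lambda$, then*

$$\big(\mathbb E\rho(\hat x)^2\big)^{1/2}\lesssim\eta_n,\qquad\mathbb E|H(\hat x)-F^\star|\lesssim\Lambda\eta_n .$$

*Proof Sketch.* In both cases, the optimal dual function of the smoothed problem has norm at most $2\Lambda$. Theorem 1 bounds the smoothed gap by a multiple of $\eta_n^2/\delta+\Lambda\eta_n$, while smoothing costs $O(\delta\Lambda^2)$. See Appendix D. ∎

By Lemma 1(2), bounded constraint matrices lead to $\tilde O(\epsilon^{-2})$ samples and LMO calls. The best sample bound in [30] is $O(\epsilon^{-4})$.

**Remark 1 (Convex objectives).** A continuous convex objective $g$ can replace $\langle c,x\rangle$. It suffices to minimize $s$ over $\{(x,s):x\in\mathcal C,\ g(x)\le s\le\max_{\mathcal C}g\}$, with $A_\xi$ ignoring $s$. This leaves $w_n$ unchanged, and the LMO becomes $\arg\min_{x\in\mathcal C}\{\langle\mu,x\rangle+g(x)\}$.

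## 4 Optimality

We now specialize to the scalar case. The pair $(\mathcal C,\mathcal A)$ is arbitrary, except that we exclude the trivial case $\mathfrak R_n=0$.

### 4.1 Minimax Rates in Every Geometry

**Corollary 1 (Rademacher Rates).** *In one pass and with $O(\log n)$ stored vectors, Mad-FW achieves the following.*

1. *For $1$-Lipschitz convex losses with $F$ finite, $\mathbb EF(\hat x)-F^\star\lesssim\mathfrak R_nL^{3/2}$.*
2. *For almost-sure constraints satisfying Assumption 2 with $\|\lambda^\star\|_{L^2}\le\Lambda$, the root-mean-square infeasibility is $\lesssim\mathfrak R_nL^{3/2}$, and the expected absolute objective error is $\lesssim\Lambda\mathfrak R_nL^{3/2}$.*
3. *For $c=0$ and nonnegative losses satisfying Assumption 1,*
$$\mathbb EF(\hat x)-F^\star\lesssim\mathfrak R_n\sqrt{\beta F^\star L}+\beta\,\mathfrak R_n^2L^3 .$$

*Proof.* For the first two claims, take $W=6\sqrt n\,\mathfrak R_n$ in Theorem 2. For the third, a nonnegative $\beta$-smooth function satisfies $|h'|^2\le2\beta h$, so Theorem 1 applies with $\Lambda^2=2\beta F^\star$. ∎

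The third bound matches, in expectation and for convex classes, the optimistic rate of Srebro et al. [24] for empirical risk minimization. The first two are nearly tight.

**Theorem 3 (Lower Bounds).** *Let $\hat x\in\mathcal C$ be any possibly randomized estimator based on $n$ samples, with no limit on memory or computation.*

*(a) There is an absolute-loss regression problem with features in $\mathcal A$ for which $\mathbb EF(\hat x)-F^\star\ge\mathfrak R_n/8$.*

*(b) There is a feasible system of almost-sure constraints with features in $\mathcal A$, with $c=0$ and $\lambda^\star=0$, for which*

$$\big(\mathbb E\operatorname{dist}(\langle a_\xi,\hat x\rangle,\mathcal K_\xi)^2\big)^{1/2}\gtrsim\mathfrak R_nL^{-3/2},$$

*where $\xi$ is independent of the sample.*

*Proof Sketch.* Part (a) is a version of the classical random-label argument; see [23]. For (b), the entropy theorem of Mendelson and Vershynin [17] yields a shattered set, on which we place rare constraints with random orientations. See Appendix E. ∎

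### 4.2 Separation from Online Learning

Thresholds are the classical example of a class that is easy to learn from samples and hard to learn online [15]. A low-rank approximation, obtained by random projection as in [1], places this example in polynomial dimension.

**Proposition 2 (Separation).** *For every $n$, there are $d=O(n^4)$ and sets $\mathcal C,\mathcal A\subset\mathbb R^d$, with predictions bounded by $2$, such that $\mathfrak R_n\le3/\sqrt n$ and every online algorithm has worst-case expected regret at least $n/2-\sqrt n$ for the absolute loss over $n$ rounds.*

The proof is in Appendix F. On this class, converting a worst-case regret bound gives only a constant bound on the excess risk, whatever the mirror map. Mad-FW achieves $O(n^{-1/2}\log^{3/2}n)$ with $O(\log n)$ vectors.

## 5 Conclusion

For convex classes of linear predictors, one pass and logarithmically many stored vectors suffice to attain the minimax rate up to logarithms, both for non-smooth losses and for almost-sure constraints. The proof rests on the diffusive motion of the dual variables along Frank–Wolfe trajectories. Our bounds hold in expectation and count memory in real numbers. We do not know whether the logarithmic factors are necessary, or whether, for uniformly Lipschitz losses, $w_n/\sqrt n$ can be replaced by the average Rademacher complexity of the given distribution.

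## References

[1] N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.

[2] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. ICML, 2021.

[3] F. Bach. Duality between subgradient and conditional gradient methods. SIAM J. Optim., 2015.

[4] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR, 2002.

[5] I. Boero, I. Hounie, L. Chamon, A. Ribeiro. Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557, 2026.

[6] Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.

[7] G. Dresdner, M.-L. Vladarean, G. Rätsch, F. Locatello, V. Cevher, A. Yurtsever. Faster one-sample stochastic conditional gradient method for composite convex minimization. AISTATS, 2022.

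[8] O. Fercoq, A. Alacaoglu, I. Necoara, V. Cevher. Almost surely constrained convex optimization. ICML, 2019.

[9] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.

[10] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[11] E. Hazan, H. Luo. Variance-reduced and projection-free stochastic optimization. ICML, 2016.

[12] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[13] R. C. James. Nonreflexive spaces of type 2. Israel J. Math., 1978.

[14] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[16] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

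[17] S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Invent. Math., 2003.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[20] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. JMLR, 2015.

[21] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

[22] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[23] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, TTIC, 2012.

[24] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[25] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.

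[26] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

[27] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. NeurIPS, 2020.

[28] Q. Tran-Dinh, O. Fercoq, V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. SIAM J. Optim., 2018.

[29] A. van Elst, O. Fercoq, I. Colin, S. Clémençon. Fast and efficient asynchronous gossip algorithm for robust and non-smooth convex decentralized learning. arXiv:2601.20571, 2026.

[30] M.-L. Vladarean, A. Alacaoglu, Y.-P. Hsieh, V. Cevher. Conditional gradient methods for stochastically constrained convex minimization. ICML, 2020.

[31] A. Yurtsever, O. Fercoq, F. Locatello, V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. ICML, 2018.

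[32] M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, A. Karbasi. One sample stochastic Frank–Wolfe. AISTATS, 2020.

[33] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# Supplementary Materials

Appendix A proves the complexity bounds. Appendices B and C analyze Mad-FW for smooth losses, and Appendix D treats general losses. Appendices E and F prove the results of Section 4.

## A Proof of Lemma 1

Write $D=\operatorname{diam}(\mathcal C)$, so that $N(v)\le D\|v\|$. The triangle and Cauchy–Schwarz inequalities give $w_n\le D\sqrt{n\,\mathbb E\|A_\xi\|^2}<\infty$.

For claim 1, suppose the left side is nonzero. Take $b=1$ and $r(\xi)=A_\xi(x-x')/\|A_\xi(x-x')\|_{L^2}$. Then

$$w_n\ge\mathbb E\langle r(\xi),A_\xi(x-x')\rangle=\|A_\xi(x-x')\|_{L^2}.$$

Claim 2 follows from Jensen's inequality and

$$\mathbb E\Big\|\sum_{i\le b}\sigma_iA_{\xi_i}^\top r(\xi_i)\Big\|^2\le b\,\sup_\xi\|A_\xi\|^2\,\|r\|_{L^2}^2.$$

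For claim 3, we use the classical replication argument for spaces of type 2; see [13]. Put $M_q:=q\mathfrak R_q$. This sequence is subadditive, and it is nondecreasing by Jensen's inequality. Fix $a_1,\dots,a_b\in\mathcal A$ and define, for $r\in\mathbb R^b$,

$$\Phi(r):=\mathbb E\max_{x\in\mathcal C}\sum_{i=1}^b\sigma_ir_i\langle a_i,x\rangle .$$

The function $\Phi$ is convex, positively homogeneous and even in each coordinate. It is therefore nondecreasing in each $|r_i|$.

Repeat each $a_i$ exactly $k_i$ times, where $1\le\sum_ik_i\le q$. Let $Z_i$ be the sum of the signs attached to the copies of $a_i$. The $Z_i$ are independent and symmetric, and Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{k_i/2}$ [26]. By Jensen's inequality,

$$M_q\ge\mathbb E\,\Phi(|Z_1|,\dots,|Z_b|)\ge\frac1{\sqrt2}\,\Phi\big(\sqrt{k_1},\dots,\sqrt{k_b}\big).\tag{4}$$

If $b\le n$ and $\|r\|=1$, choose $k_i=\lceil nr_i^2\rceil$. These sum to at most $2n$, so

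$$\sqrt n\,\Phi(r)\le\sqrt2M_{2n}\le2\sqrt2\,n\mathfrak R_n.$$

By homogeneity, every $r\in\mathbb R^b$ satisfies

$$\mathbb E_\sigma N\Big(\sum_i\sigma_ir_ia_i\Big)=2\Phi(r)\le6\sqrt n\,\mathfrak R_n\|r\| .$$

Apply this conditionally on $\xi_1,\dots,\xi_b$, and use $\mathbb E(\sum_ir(\xi_i)^2)^{1/2}\le\sqrt b\,\|r\|_{L^2}$. ∎

## B Proofs of Proposition 1 and Lemma 2

**Proposition 1.** Whenever $y_j$ or $y_{j+1}$ is refreshed, $\mu_j$ is subsequently recomputed in the same iteration. Thus $\mu_j$ always refers to the current anchors. Since $y_0=x_t$ and $\lambda_{y_{k+1}}=0$, the dual increments telescope to $\lambda_{x_t}$. The vector $g_t:=c+\sum_j\mu_j$ therefore satisfies

$$N(g_t-\nabla F(x_t))\le\sum_je_{j,t}.$$

Let $z$ attain the maximum defining $\gamma_t$. Since $\langle g_t,z_t-z\rangle\le0$,

$$\langle\nabla F(x_t),z_t-x_t\rangle=-\gamma_t+\langle\nabla F(x_t),z_t-z\rangle\le-\gamma_t+\sum_je_{j,t}.$$

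The right inequality in (2) and Lemma 1(1) give

$$F(x_{t+1})\le F(x_t)+\theta\langle\nabla F(x_t),z_t-x_t\rangle+\tfrac12\beta\theta^2w^2.$$

Combining the last two inequalities proves the claim. ∎

**Lemma 2.** Let $s<t$ and $\Theta:=1-(1-\theta)^{t-s}\le\theta(t-s)$. Unrolling the update gives $x_t=x_s+\Theta(\bar z-x_s)$, where $\bar z\in\mathcal C$ is a convex combination of $z_s,\dots,z_{t-1}$. Hence

$$-\langle\nabla F(x_s),x_t-x_s\rangle\le\Theta\gamma_s\le\theta(t-s)\gamma_s.$$

Gaps are nonnegative, so Proposition 1 gives $F(x_t)-F(x_s)\le\theta\sum_{u=s}^{t-1}\varepsilon_u$. Insert both bounds in the left inequality of (2), with $x=x_s$ and $y=x_t$. ∎

## C Proof of Theorem 1

### C.1 One epoch

Fix epoch $k$. Expectations are over all the randomness, including that of earlier epochs. Define

$$\gamma_{\rm in}:=\mathbb E\gamma_0,\qquad\bar\gamma:=\frac1T\sum_{t<T}\mathbb E\gamma_t,\qquad\bar\varepsilon:=\frac1T\sum_{t<T}\mathbb E\varepsilon_t,\qquad S:=\frac{\gamma_{\rm in}}8+\bar\varepsilon .$$

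The expected gap of the epoch's output is $\bar\gamma$. Smoothness and Lemma 1(1) give

$$\|\lambda_x\|_{L^2}\le\Lambda+\beta w\qquad\text{for all }x\in\mathcal C.\tag{5}$$

The samples used for $\mu_j$ are independent of its two anchors. Applying (3) conditionally on those anchors, we get

$$\mathbb Ee_{j,t}\le2w\,2^{-j/2}\,\mathbb E\|\lambda_{y_j}-\lambda_{y_{j+1}}\|_{L^2}.\tag{6}$$

In particular, $S$ is finite.

**Average gap.** Sum Proposition 1 over the epoch. Since $F(x_0)-F(x_T)\le F(x_0)-F^\star\le\gamma_0$ and $\theta T=8$,

$$\bar\gamma\le S.\tag{7}$$

**Gaps at the anchors.** Let $s_j(t)$ be the index of the level-$j$ anchor used at iteration $t$. By construction,

$$t-2^{j+1}<s_j(t)\le t.$$

For $t<2^j$, this index is $0$. For $q2^j\le t<(q+1)2^j$ with $q\ge1$, it is uniform on $\{(q-1)2^j+1,\dots,q2^j\}$. It is also independent of $x_0,\dots,x_{q2^j}$, because it is first used after these points have been computed. Consequently,

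$$\frac1T\sum_{t<T}\mathbb E\gamma_{s_j(t)}=\frac1T\Big(2^j\gamma_{\rm in}+\sum_{s=1}^{T-2^j}\mathbb E\gamma_s\Big)\le\frac{\gamma_{\rm in}}8+\bar\gamma\le2S.\tag{8}$$

**Levels $j<k$.** Both $s_j(t)$ and $s_{j+1}(t)$ lie in $(t-2^{j+2},t]$. Apply Lemma 2 from the smaller index to the larger:

$$\|\lambda_{y_j}-\lambda_{y_{j+1}}\|_{L^2}^2\le2\beta\theta\Big(2^{j+2}\big(\gamma_{s_j(t)}+\gamma_{s_{j+1}(t)}\big)+\sum_{\substack{u\ge0\\t-2^{j+2}<u<t}}\varepsilon_u\Big).$$

Each $u$ occurs in the last sum for fewer than $2^{j+2}$ values of $t$. Averaging over $t$, and using (7) and the first inequality in (8), yields

$$\frac1T\sum_{t<T}\mathbb E\|\lambda_{y_j}-\lambda_{y_{j+1}}\|_{L^2}^2\le8\beta\theta2^j\Big(\frac{\gamma_{\rm in}}4+2\bar\gamma+\bar\varepsilon\Big)\le32\beta\theta2^jS.$$

By (6) and Jensen's inequality,

$$\frac1T\sum_{t<T}\mathbb Ee_{j,t}\le w\sqrt{128\beta\theta S}.\tag{9}$$

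**Level $k$.** Optimality of $x^\star$ gives $\langle\nabla F(x^\star),y-x^\star\rangle\ge0$ on $\mathcal C$. Hence (2) implies

$$\|\lambda_y-\lambda_{x^\star}\|_{L^2}^2\le2\beta(F(y)-F^\star)\le2\beta\operatorname{Gap}(y).$$

Using (6), (8), Jensen's inequality and $2^{-k}=\theta$,

$$\frac1T\sum_{t<T}\mathbb Ee_{k,t}\le2w\sqrt\theta\,\big(\Lambda+\sqrt{4\beta S}\big).\tag{10}$$

**Solving for $S$.** Summing (9) over $j<k$ and adding (10) gives

$$S\le\frac{\gamma_{\rm in}}8+(k+1)w\sqrt{128\beta\theta S}+2w\Lambda\sqrt\theta+\frac{\beta\theta w^2}2 .$$

The second term on the right is at most $S/2+64(k+1)^2\beta\theta w^2$. Rearranging and using (7), we obtain

$$\bar\gamma\le\frac{\gamma_{\rm in}}4+129(k+1)^2\beta w^22^{-k}+4w\Lambda2^{-k/2}.\tag{11}$$

### C.2 Completing the proof

The initial point minimizes $\langle c,\cdot\rangle$. By Cauchy–Schwarz, Lemma 1(1) and (5), its gap is at most $w(\Lambda+\beta w)$. We iterate (11) over $k=0,\dots,K$, using

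$$\sum_{k\le K}4^{k-K}2^{-k}\le2\cdot2^{-K},\qquad\sum_{k\le K}4^{k-K}2^{-k/2}\le1.6\cdot2^{-K/2}.$$

The initial gap is multiplied by $4^{-K-1}$, so

$$\mathbb E\operatorname{Gap}(\hat x)\le260(K+1)^2\beta w^22^{-K}+7w\Lambda2^{-K/2}.$$

The choice of $K$ gives $K+4\le L$ and $n<32(K+2)2^K$. Thus $2^{-K}\le32L/n$, and

$$\mathbb E\operatorname{Gap}(\hat x)\le8320\,\frac{\beta w^2L^3}n+40\,w\Lambda\sqrt{\frac Ln}.\qquad∎$$

## D Proof of Theorem 2

Let $F_\delta$ and $\operatorname{Gap}_\delta$ denote the objective and the gap of the smoothed problem. Suppose that this problem satisfies Assumption 1, and that its dual function at a minimizer has norm at most $2\Lambda$. Theorem 1 with $\beta=1/\delta=\Lambda/\eta_n$ then gives

$$\mathbb E\operatorname{Gap}_\delta(\hat x)\lesssim\Lambda\eta_n.\tag{12}$$

We verify these conditions in each case.

**Part (a).** The Lipschitz property implies $\|\nabla h_\xi^\delta\|\le G_\xi$ and $h_\xi-\delta G_\xi^2/2\le h_\xi^\delta\le h_\xi$. Hence (12) holds, and

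$$F(\hat x)-F^\star\le\operatorname{Gap}_\delta(\hat x)+\frac{\delta\Lambda^2}2=\operatorname{Gap}_\delta(\hat x)+\frac{\Lambda\eta_n}2.$$

**Part (b).** We follow the smoothed-gap argument of [8, 28]. Assumption 2 and the subgradient inequality show that $F(x^\star)=F^\star$.

Put $u=A_\xi x^\star$ and $p=\nabla h^\delta_\xi(u)$, so that $p\in\partial h_\xi(u-\delta p)$. Monotonicity of $\partial h_\xi$ gives $\langle\lambda^\star(\xi)-p,p\rangle\ge0$, hence $\|p\|\le\|\lambda^\star(\xi)\|$. The subgradient inequality also gives

$$h_\xi(u)-\tfrac\delta2\|\lambda^\star(\xi)\|^2\le h^\delta_\xi(u)\le h_\xi(u).$$

The smoothed problem thus satisfies Assumption 1, and $\min_{\mathcal C}F_\delta\le F^\star$.

For any $x\in\mathcal C$, we have $F_\delta(x)=H(x)+\rho(x)^2/(2\delta)$. Therefore

$$H(x)-F^\star+\frac{\rho(x)^2}{2\delta}\le\operatorname{Gap}_\delta(x).\tag{13}$$

In the other direction, Assumption 2 gives

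$$\begin{aligned}H(x)-F^\star&\ge\langle c,x-x^\star\rangle+\mathbb E\langle\lambda^\star(\xi),v_\xi-A_\xi x^\star\rangle\\&=\big\langle c+\mathbb E[A_\xi^\top\lambda^\star(\xi)],x-x^\star\big\rangle-\mathbb E\langle\lambda^\star(\xi),A_\xi x-v_\xi\rangle\\&\ge-\Lambda\rho(x).\end{aligned}\tag{14}$$

At a minimizer $x_\delta$ of $F_\delta$, the gap vanishes, so (13) and (14) imply $\rho(x_\delta)\le2\delta\Lambda$. The dual function there has norm $\rho(x_\delta)/\delta\le2\Lambda$. This proves (12).

Finally, combine (13) and (14) at $\hat x$ with $\Lambda\rho\le\rho^2/(4\delta)+\delta\Lambda^2$. We obtain

$$\rho(\hat x)^2\le4\delta\operatorname{Gap}_\delta(\hat x)+4\delta^2\Lambda^2,\qquad|H(\hat x)-F^\star|\le\operatorname{Gap}_\delta(\hat x)+\Lambda\rho(\hat x).$$

Taking expectations and using (12) and $\delta\Lambda=\eta_n$ completes the proof. ∎

## E Proof of Theorem 3

**Part (a).** Recall that $M_q=q\mathfrak R_q$. Inequality (4) with $b=n$ and all $k_i=8$ gives $M_{8n}\ge2M_n$.

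Choose $a_1,\dots,a_{8n}\in\mathcal A$ attaining $M_{8n}$, and let $Y=\max_{a\in\mathcal A,x\in\mathcal C}|\langle a,x\rangle|$. For $\sigma\in\{\pm1\}^{8n}$, an observation has feature $a_I$ and label $Y\sigma_I$, with $I$ uniform in $\{1,\dots,8n\}$. The absolute-loss risk is

$$F_\sigma(x)=Y-\frac1{8n}\sum_{i=1}^{8n}\sigma_i\langle a_i,x\rangle.$$

Draw $\sigma$ uniformly. Then $\mathbb E\min_{\mathcal C}F_\sigma=Y-M_{8n}/(8n)$.

Let $J$ be the set of indices drawn in the sample. It is independent of $\sigma$, and $|J|\le n$. Given the drawn indices, the signs outside $J$ are independent of $\hat x$. Hence

$$\mathbb E\sum_i\sigma_i\langle a_i,\hat x\rangle=\mathbb E\sum_{i\in J}\sigma_i\langle a_i,\hat x\rangle\le M_n.$$

The excess risk averaged over $\sigma$ is at least $(M_{8n}-M_n)/(8n)\ge\mathfrak R_n/8$. Some $\sigma$ attains this bound.

**Part (b).** By rescaling, assume that $\max_{a\in\mathcal A}N(a)=1$. Points $a_1,\dots,a_k$ are *$t$-shattered* if there are levels $s_1,\dots,s_k$ such that, for every $\sigma\in\{\pm1\}^k$, some $x\in\mathcal C$ satisfies $\sigma_i(\langle a_i,x\rangle-s_i)\ge t$ for all $i$. Define

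$$\Gamma:=\sup\big\{t\sqrt k:\ 1\le k\le n,\ \text{some }k\text{ points of }\mathcal A\text{ are }t\text{-shattered}\big\}.$$

A single point with $N(a)=1$ shows that $\Gamma\ge1/2$.

We use the following result [17, Theorem 1]. There are absolute constants $C_0,c_0>0$ such that, for every class of functions bounded by $1$ and every probability measure, the $L^2$ covering number at scale $t\in(0,1)$ is at most $(2/t)^{C_0\operatorname{vc}(c_0t)}$. Here $\operatorname{vc}(t)$ is the largest size of a $t$-shattered set.

Fix $x_0\in\mathcal C$. Apply this result to the functions $a\mapsto\langle a,x-x_0\rangle$, restricted to $n$ points attaining $\mathfrak R_n$, with their empirical measure. For this class, $\operatorname{vc}(t)\le\Gamma^2/t^2$. Dudley's entropy integral, truncated at $n^{-1/2}$, gives

$$\mathfrak R_n\lesssim\frac1{\sqrt n}+\frac\Gamma{\sqrt n}\int_{n^{-1/2}}^1\frac{\sqrt{\log(2/t)}}t\,dt\lesssim\frac{\Gamma L^{3/2}}{\sqrt n}.\tag{15}$$

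Choose a $t$-shattered set of size $k\le n$ with $t\sqrt k\ge\Gamma/2$, and draw $\sigma\in\{\pm1\}^k$ uniformly. For each $i$, with probability $1/(2n)$, the observation is the constraint $\sigma_i(\langle a_i,x\rangle-s_i)\ge t$. With the remaining probability, it has feature $a_1$ and $\mathcal K_\xi=\mathbb R$. The system is feasible by shattering, so Assumption 2 holds with $c=0$ and $\lambda^\star=0$.

Constraint $i$ is absent from the sample with probability $(1-1/(2n))^n\ge1/2$. On this event, $\sigma_i$ is independent of $\hat x$. The distances from any real number to the two possible half-lines sum to at least $2t$, so their mean square is at least $t^2$. The squared infeasibility, averaged over $\sigma$ and the sample, is therefore at least

$$\frac{kt^2}{4n}\ge\frac{\Gamma^2}{16n}.$$

Together with (15), this proves the claim for some $\sigma$. ∎

## F Proof of Proposition 2

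**Construction.** Index coordinates by the dyadic intervals of $\{1,\dots,2^n\}$. Let $u_i$ be the indicator vector of the $n+1$ intervals containing $i$. Let $v_j$ be the indicator vector of a partition of $\{1,\dots,j\}$ into at most $n$ dyadic intervals. Then $\langle u_i,v_j\rangle=\mathbb I\{i\le j\}$, and all squared norms are at most $n+1$.

Set $\zeta=1/((n+1)\sqrt n)$. By the Johnson–Lindenstrauss lemma, there is a linear map $\Pi$ into dimension $O(n/\zeta^2)=O(n^4)$ that preserves the squared norms of all vectors $u_i\pm v_j$ up to a factor $1\pm\zeta$. By polarization,

$$\big|\langle\Pi u_i,\Pi v_j\rangle-\mathbb I\{i\le j\}\big|\le\zeta(n+1)=n^{-1/2}.$$

Take $\mathcal A=\{\Pi u_i\}$ and $\mathcal C=\operatorname{conv}\{\Pi v_j\}$.

**Rademacher complexity.** For exact thresholds, the supremum of the Rademacher sum is at most the maximum of an $n$-step simple random walk. By Doob's inequality, its mean is at most $2\sqrt n$. Adding the approximation error gives $\mathfrak R_n\le3/\sqrt n$.

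**Regret.** The adversary keeps an interval of candidate thresholds, initially $\{1,\dots,2^n\}$. In each round, it presents $\Pi u_i$, where $i$ is the first element of the upper half, and draws a uniform label in $\{0,1\}$. It keeps the upper half if the label is $1$ and the lower half otherwise.

Every learner has expected absolute loss at least $1/2$ per round. After $n$ rounds, one threshold $j$ is consistent with all labels, and $\Pi v_j$ has total loss at most $\sqrt n$. The expected regret is thus at least $n/2-\sqrt n$. ∎
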